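# Sparsistency Thresholds for the Edge Lasso over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge lasso estimates a piecewise constant signal on a graph by least squares with a total variation penalty. Sharpnack, Rinaldo and Singh gave a sufficient condition for it to be *sparsistent*, that is, to find exactly the true jumps and their signs. Their condition comes without a matching converse, and it does not apply to graphs of bounded degree.

We bound the required signal-to-noise ratio from both sides, for every graph and every signal. Apart from a condition that an oracle also needs, the threshold is the value of an explicit second-order cone program, up to a factor $O(\log n)$. When the noiseless problem has a fixed margin the factor is $O(\sqrt{\log n})$, and both ends of this range occur. We then bound the threshold by the isoperimetric profile of the pieces. This determines it up to constants under isoperimetric conditions of dimension above or below two, and gives the exact worst case in dimension two. On one family of graphs, the earlier theorem requires a ratio $n^{1/6-o(1)}$ while the true threshold is $n^{-1/2}$.

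## 1 Introduction

Let $G=(V,E)$ be a connected simple graph with $n$ vertices. We observe
$$y=\beta+\sigma g,\qquad g\sim N(0,I),$$
where $\beta\in\mathbb R^V$ is not constant. Let $D$ be the incidence matrix of an orientation of $G$, so that $(D\beta)_e=\beta_{e^+}-\beta_{e^-}$. The edge lasso is
$$\hat\beta_\lambda=\arg\min_x\ \tfrac12\|y-x\|_2^2+\lambda\|Dx\|_1,\qquad\lambda>0.$$

Put $s=\operatorname{sign}(D\beta)$ and let $\mathcal B$ be its support. The *pieces* $A\in\mathcal A$ are the components left when $\mathcal B$ is deleted, and $\partial A$ is the set of edges leaving $A$. Let $\delta_A$ be the smallest jump of $\beta$ on $\partial A$, and $\delta=\min_A\delta_A$. The signal-to-noise ratio (SNR) is $\delta/\sigma$. We write $E_0=E\setminus\mathcal B$ and assume $m=|E_0|\ge1$. The incidence matrix and Laplacian of $(V,E_0)$ are $D_0$ and $L_0$.

**Definition 1.1.** The edge lasso *recovers at* $\lambda$ if $\operatorname{sign}(D\hat\beta_\lambda)=s$. Along a sequence of problems with $n\to\infty$, it is *sparsistent* if it recovers at some deterministic $\lambda_n$ with probability tending to one. We write $\pi^*$ for the probability that it recovers at one or more $\lambda>0$.

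Our negative results bound $\pi^*$, so they also cover data-dependent tuning.

The main theorem of Sharpnack, Rinaldo and Singh [17, Theorem 5.3] asserts sparsistency when, for all pieces $A$,
$$\rho=o(1),\qquad \frac\delta\sigma=\omega\Big(\frac{|\partial A|}{|A|}\,\|D_0L_0^\dagger\|_{2,\infty}\sqrt{\log m}\Big),\qquad \frac\delta\sigma=\omega\big(|A|^{-1/2}\big).\tag{1}$$
Here $\|\cdot\|_{2,\infty}$ is the largest Euclidean row norm, and $\rho$ is a bottleneck parameter recalled in Section 3. The hypothesis $\rho=o(1)$ forces unbounded degrees.

Later work has clarified parts of this picture. Qian and Jia [15] study the path. Vaiter et al. [21] give an identifiability criterion for general analysis penalties. Graczyk et al. [8] show that noiseless recovery is necessary for recovery with probability above $1/2$. Sun, Toh and Yuan [18] give sufficient conditions for convex clustering when each cluster is a weighted clique. Hütter and Rigollet [10] estimate the norm in (1) on grids and other graphs in order to bound the risk, and Chatterjee and Ghoshal [5] give a deterministic min-max formula for $\hat\beta_\lambda$ on any graph.

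On the planar grid, the largest ratio of the noise in a set to its perimeter has order $(\log n)^{3/4}$. This goes back to Leighton and Shor [13] and to Ding and Wirth [6], and Zhang [22] applies it to total variation denoising. We know of no earlier explicit two-sided bound on the SNR for general graphs.

Our first result, Theorem 4.3, is such a bound. It drops the hypothesis on $\rho$, replaces the norm in (1) by the value $\Gamma$ of a cone program, and shows that the resulting condition is also necessary up to a logarithm. Our second result, Theorem 4.5, controls the threshold by cut sizes alone. Corollary 4.7 turns it into thresholds that are sharp up to constants. The table lists some consequences.

| Graph and signal | SNR required by (1) | Order of the true threshold |
|---|---|---|
| Ladder, constant on each rail | does not apply | $\sqrt n$ |
| Two matched diamond graphs | does not apply | $\log n$ |
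| Hypercube, one coordinate | does not apply | $(\log n)^{-1/2}$ |
| Grid of dimension $d\ge4$, flat interface | does not apply | $n^{-1/d}\sqrt{\log n}$ |
| Layered graph | $n^{1/6}/\sqrt{\log n}$ | $n^{-1/2}$ |

### 1.1 Mathematical Preliminaries

For $x\in\mathbb R^V$, let $\bar x$ be obtained by averaging $x$ on each piece, and put $\tilde x=\Pi x=x-\bar x$. Then $\Pi$ is the orthogonal projection onto the range of $D_0^\top$. The vectors $\bar g$ and $\tilde g$ are independent. We write $x(C)=\sum_{v\in C}x_v$, and similarly for edge vectors.

A *cut* is a nonempty proper subset $C$ of a piece $A$. It is *small* if $|C|\le|A|/2$. The edges between $C$ and $A\setminus C$ form the set $\partial_0C$. Gale's theorem [7] says that, for capacities $w_e\geq0$ and $x=\Pi x$,
$$\exists z:\ D_0^\top z=x,\ |z_e|\le w_e\ \ \forall e\quad\Longleftrightarrow\quad x(C)\le w(\partial_0C)\ \text{ for every cut }C.\tag{2}$$

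The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We use four standard Gaussian facts [4, 11].

- An $L$-Lipschitz function of $g$ has variance at most $L^2$. It exceeds its mean by $uL$ with probability at most $e^{-u^2/2}$.
- (Sudakov) If the points of a finite set $T$ are pairwise at distance at least $\varepsilon$, then $\mathbb E\max_{x\in T}\langle g,x\rangle\gtrsim\varepsilon\sqrt{\log|T|}$.
- (Dudley) For finite $T$ with covering numbers $\mathcal N(\varepsilon)$, we have $\mathbb E\max_{x\in T}\langle g,x\rangle\lesssim\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$.
- (Slepian) A centred Gaussian vector with nonpositive correlations satisfies $\mathbb P(\max_i X_i\le x)\le\prod_i\mathbb P(X_i\le x)$.

Constants hidden in $\lesssim$ are universal, except in Corollary 4.7 and the examples, where they may depend on parameters declared fixed.

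## 2 The Edge Lasso

Recovery splits into a condition inside the pieces and a condition between them. The following is the usual optimality argument, as in [17, 20].

**Lemma 2.1.** *The edge lasso recovers at $\lambda$ if and only if both of the following hold.*

- **(F)** *Some $z\in[-1,1]^{E_0}$ satisfies $D_0^\top z=(\sigma/\lambda)\tilde g-\tilde b$, where $b=D^\top s$.*
- **(J)** $\operatorname{sign}D(\beta+\sigma\bar g-\lambda\bar b)=s$.

*Proof.* A vector $x$ is the minimizer exactly when $y-x=\lambda D^\top\zeta$ for some $\zeta\in[-1,1]^E$ that agrees with $\operatorname{sign}(Dx)$ on the support of $Dx$. So recovery holds exactly when
$$y-x=\lambda(b+D_0^\top z)$$
for some $z\in[-1,1]^{E_0}$ and some $x$ with $\operatorname{sign}(Dx)=s$. Such an $x$ has $\Pi x=0$. The $\Pi$ component of the equation is (F), and the other component is $x=\beta+\sigma\bar g-\lambda\bar b$. □

## 3 Noiseless Recovery

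Let $\mathcal Z=\{z:D_0^\top z=-\tilde b\}$. Define the *margin* and the *shrinkage rate* by
$$\eta=1-\min_{z\in\mathcal Z}\|z\|_\infty,\qquad \theta=\delta\max_{e\in\mathcal B}\frac{(D\bar b)_e}{(D\beta)_e}.$$
The condition $\eta>0$ is the strict dual feasibility of [17] and the criterion of [21]. The parameter in (1) is
$$\rho=\max_{A}\max_{C}\frac{|C|\,\mathrm{out}(A\setminus C)}{|A|\,|\partial_0C|},$$
where $C$ runs over the cuts of $A$ and $\mathrm{out}(U)$ counts the edges of $\mathcal B$ that meet $U$.

**Proposition 3.1.**

1. $1-\eta=\max_C|\tilde b(C)|/|\partial_0C|$, *the maximum being over cuts.*
2. $\eta\ge1-2\rho$, *and $\eta>0$ implies $\eta\ge n^{-3}$.*
3. $0<\theta\le2\max_A|\partial A|/|A|$.
4. *If $\sigma=0$, recovery at $\lambda$ holds if and only if $\eta\ge0$ and $\lambda<\delta/\theta$.*

*Proof.* Part 1 follows from (2). The first claim of part 2 is [17, Theorem 4.2], and follows from
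$$|A|\,\tilde b(C)=|A\setminus C|\,b(C)-|C|\,b(A\setminus C).$$
This number is an integer and $|A||\partial_0C|\le n^3$, which gives the second claim.

For part 3, note that $|\bar b|\le|\partial A|/|A|$ on $A$. Also $\langle\bar b,\beta\rangle=\|D\beta\|_1>0$, so $\sum_{e\in\mathcal B}s_e(D\bar b)_e=\|\bar b\|_2^2>0$. Part 4 is Lemma 2.1. □

## 4 Noisy Recovery

Suppose $\eta>0$. By (2), condition (F) holds if and only if $\lambda\ge\sigma\Lambda$, where
$$\Lambda=\Lambda(g)=\max_{\text{cuts }C}\frac{\tilde g(C)}{|\partial_0C|+\tilde b(C)}.\tag{3}$$
Put
$$t_0=\frac{\delta}{\sigma\theta},\qquad \Omega=\sum_{A}\exp\Big(-\frac{|A|\delta_A^2}{32\sigma^2}\Big),\qquad Q=\sum_A\bar\Phi\Big(\frac{\delta_A\sqrt{|A|}}{\sigma}\Big).$$

**Lemma 4.1.** *Let $\eta>0$.*

1. *Recovery at $\lambda=\delta/(2\theta)$ fails with probability at most $\mathbb P(\Lambda>t_0/2)+\Omega$.*
2. $\pi^*\le1-\frac12\mathbb P(\Lambda\ge t_0)$.
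3. *The oracle estimator $\bar y$ satisfies $\mathbb P(\operatorname{sign}D\bar y\ne s)\ge Q/(2+4Q)$.*

*Proof.* At $\lambda=\delta/(2\theta)$, each jump of $\beta-\lambda\bar b$ has the correct sign and at least half its original size. So (J) holds if $\sigma|\bar g|<\delta_A/4$ on every piece $A$. The bound $2\bar\Phi(x)\le e^{-x^2/2}$ gives part 1.

For part 2, let $e$ attain the maximum defining $\theta$. The event $s_e(D\bar g)_e\le0$ has probability $1/2$ and is independent of $\Lambda$. On this event (J) forces $\lambda<\sigma t_0$, while (F) forces $\lambda\ge\sigma\Lambda$.

For part 3, choose for each $A$ an adjacent piece $A'$ with $\beta_A-\beta_{A'}=\varsigma_A\delta_A$, where $\varsigma_A=\pm1$. The oracle errs on the event
$$\{\varsigma_A\sigma\bar g_A\le-\delta_A,\ \ \varsigma_A\bar g_{A'}\ge0\}.$$
Let $X$ count how many of these events occur. Then $\mathbb EX=Q/2$. The first conditions of the events are independent, so $\mathbb EX^2\le Q/2+Q^2$. Now use $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. □

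By part 3, even an oracle that knows the pieces needs $\Omega\to0$, up to a constant factor in the SNR. It remains to understand $\Lambda$, which is a maximum over exponentially many cuts.

We compare $\Lambda$ with the best dual certificate that is affine in the noise. Writing $R_e$ for the rows of $R\in\mathbb R^{E_0\times V}$, define
$$\Gamma=\inf\Big\{\max_{e\in E_0}\frac{\|R_e\|_2}{1-|z_e|}\ :\ z\in\mathcal Z,\ \|z\|_\infty<1,\ D_0^\top R=\Pi\Big\}.\tag{4}$$
This depends only on $G$ and $s$. Its reciprocal is the value of a second-order cone program of polynomial size: maximize $\tau$ subject to $z\in\mathcal Z$, $D_0^\top R=\tau\Pi$ and $|z_e|+\|R_e\|_2\le1$.

The proof of (1) uses the electrical choice $R=D_0L_0^\dagger$. Optimizing over affine rules is familiar from chance-constrained power flow [3] and oblivious routing [16]. The second part of the next lemma shows that no nonlinear certificate does much better.

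**Lemma 4.2.** *Let $\eta>0$ and $t>0$.*

1. $\mathbb P(\Lambda>t)\le m\exp(-t^2/2\Gamma^2)$.
2. *If $\mathbb P(\Lambda\le t)\ge3/4$, then $\Gamma\le25\,t\sqrt{\log(e/\eta)}$.*

The proof is in Section 6. We can now state the main theorem.

**Theorem 4.3.** *Let $G$ and $\beta$ be arbitrary. If $\eta\le0$, then $\pi^*\le1/2$ at every SNR. If $\eta>0$, the following hold.*

1. *Recovery at $\lambda=\delta/(2\theta)$ fails with probability at most $m\exp(-t_0^2/8\Gamma^2)+\Omega$. In particular, the edge lasso is sparsistent if $\Omega\to0$ and*
$$\frac\delta\sigma\ \ge\ 5\,\theta\,\Gamma\sqrt{\log n}.$$
2. *We have $\pi^*\le7/8$ whenever*
$$\frac\delta\sigma\ <\ \frac{\theta\,\Gamma}{25\sqrt{\log(e/\eta)}}.$$
3. *If $s_e(D\bar b)_e\ge0$ for all $e\in\mathcal B$, as holds for every two-valued signal, then $\pi^*\le1-Q/(2+4Q)$.*

*Proof.* Suppose $\eta\le0$. By Proposition 3.1, after passing to a complement if needed, some cut has $|\partial_0C|+\tilde b(C)\le0$. By (2), condition (F) fails for every $\lambda$ when $\tilde g(C)>0$.

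Parts 1 and 2 combine the corresponding parts of Lemmas 4.1 and 4.2. Under the hypothesis of part 3, condition (J) at any $\lambda$ implies $\operatorname{sign}D\bar y=s$, so Lemma 4.1(3) applies. For a two-valued signal, $\bar b$ is positive on the upper pieces and negative on the lower ones. □

Since $\eta\ge n^{-3}$, the bounds in parts 1 and 2 always lie within a factor $O(\log n)$. They lie within $O(\sqrt{\log n})$ when $\eta$ is bounded below.

**Remark 4.4.** For $\rho<1/2$, Proposition 3.1 and the electrical choice of $R$ give
$$\theta\Gamma\le\frac{2}{1-2\rho}\max_A\frac{|\partial A|}{|A|}\,\|D_0L_0^\dagger\|_{2,\infty}.$$
So Theorem 4.3 contains the sufficiency of (1) for a bounded number of pieces.

When the number of pieces grows, the last condition in (1) has to be strengthened. Join $p$ cliques of size $p$ in a chain by disjoint single edges, and let $\beta$ alternate between $0$ and $\delta$. Then $\rho\le1/p$ and $\|D_0L_0^\dagger\|_{2,\infty}=\sqrt2/p$. The SNR $(\log p)^{1/4}/\sqrt p$ satisfies (1). But $Q\to\infty$, so part 3 rules out sparsistency.

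### 4.1 Isoperimetric Conditions

We next bound the threshold by cut sizes. Fix any $z\in\mathcal Z$ with $\|z\|_\infty<1$, and give edge $e$ its unused capacity $w_e=1-|z_e|$. One choice of $z$ has $w_e\ge\eta$ for all $e$. For $1\le2^j\le n/2$, let
$$\kappa_j=\max\Big\{\frac{\sqrt{|C|}}{w(\partial_0C)}:\ C\text{ a small cut},\ 2^j\le|C|<2^{j+1}\Big\},$$
with $\kappa_j=0$ if there is no such cut.

**Theorem 4.5.** *There is a universal constant $K$ such that:*

1. $\Gamma\le55\big(\sum_j\kappa_j^2\big)^{1/2}$.
2. *With $S=\sum_j\kappa_j\sqrt{\log(n/2^j)}$, we have $\mathbb P(\Lambda>(K+u)S)\le2^{-u^2/2}$ for all $u\ge2$.*

The proof, in Section 6, spreads each vertex's demand over sets of doubling size. It needs no bound on the degrees and no spectral information. Disjoint cuts give a bound in the other direction.

**Proposition 4.6.** *Let $\eta>0$, and let $C_1,\dots,C_r$ be disjoint small cuts with $\sqrt{|C_i|}/|\partial_0C_i|\ge\kappa$. Then $\Gamma\ge\kappa/\sqrt2$, and for $t>0$,*
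$$\mathbb P(\Lambda\le t)\le\Phi\big(2\sqrt2\,t/\kappa\big)^r.$$

*Proof.* If $D_0^\top R=\Pi$, then $\Pi1_C$ is a signed sum of the rows $R_e$ with $e\in\partial_0C$. For a small cut its norm is at least $\sqrt{|C|/2}$. This gives the first claim.

The variables $X_i=\tilde g(C_i)/\sqrt{|C_i|}$ have variance at least $1/2$ and nonpositive correlations. The denominators in (3) are at most $2|\partial_0C|$, so $\Lambda\le t$ implies $X_i\le2t/\kappa$ for all $i$. Apply Slepian's inequality. □

**Corollary 4.7.** *Fix $c>0$ and $\alpha\ge0$. Suppose $\eta\ge c$ and $\Omega\to0$. Let $\bar d=2m/n$, and in parts 1 and 2 assume that no piece is a single vertex. The constant $K'$ depends only on $c$ and $\alpha$.*

1. *(Dimension above two.) Suppose $\alpha>1/2$ and $|\partial_0C|\ge c\,\bar d\,|C|^\alpha$ for all small cuts. The edge lasso is sparsistent if $\delta/\sigma\ge K'\theta\sqrt{\log n}/\bar d$. It is not sparsistent if $\delta/\sigma\le\theta\sqrt{\log n}/(6\bar d)$.*
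2. *(Dimension two.) If the same inequality holds with $\alpha=1/2$, the edge lasso is sparsistent when $\delta/\sigma\ge K'\theta\log n/\bar d$.*
3. *(Dimension below two.) Suppose $\alpha<1/2$, and some small cut $C_*$ with $|C_*|\ge cn$ satisfies $|\partial_0C|\ge c\,|\partial_0C_*|(|C|/n)^\alpha$ for all small cuts $C$. Then the edge lasso is sparsistent if and only if $\delta/\sigma=\omega(\theta\sqrt n/|\partial_0C_*|)$.*

*Proof.* Take $w_e\ge c$. Theorem 4.5(1) gives $\Gamma\lesssim1/\bar d$ in part 1 and $\Gamma\lesssim\sqrt{\log n}/\bar d$ in part 2. Theorem 4.3 then gives sufficiency.

For the converse in part 1, at least $n/2$ vertices have degree at most $2\bar d$ in $E_0$. Apply Proposition 4.6 to these singletons. It gives $\mathbb P(\Lambda\le t_0)\le\Phi(\sqrt{\log n})^{n/2}\to0$, and Lemma 4.1(2) applies.

In part 3, $\kappa_j\lesssim(2^j/n)^{1/2-\alpha}\sqrt n/|\partial_0C_*|$, so $S\lesssim\sqrt n/|\partial_0C_*|$. Sufficiency follows from Theorem 4.5(2) and Lemma 4.1(1). Necessity follows from Proposition 4.6 for the single cut $C_*$ and Lemma 4.1(2). □

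### 4.2 Examples

#### 4.2.1 Two Matched Copies

Take two copies of a connected graph $H$ and join corresponding vertices. Let $\beta$ be $0$ on one copy and $\delta$ on the other. Then $\tilde b=0$, $\eta=1$ and $\theta=2$.

If $H$ is a path, then $\Gamma\asymp\sqrt n$. By Corollary 4.7(3), sparsistency is equivalent to $\delta/\sigma=\omega(\sqrt n)$. So the lower bound in Theorem 4.3 is attained.

If $H$ is the $k$-dimensional hypercube, Harper's inequality [9] gives $|\partial_0C|\ge|C|(k-\log_2|C|)\gtrsim k|C|^{3/4}$ for small cuts. Hence $\Gamma\asymp1/k$, and by Corollary 4.7(1) the threshold has order $\Gamma\sqrt{\log n}\asymp(\log n)^{-1/2}$. So the upper bound in Theorem 4.3 is attained too.

The hypercube also answers a question in the discussion of [17]: can the edge lasso beat both edge thresholding and a partition computed from the graph alone? Here $G$ is itself a hypercube, and one value of $\lambda$ recovers whichever of its $k+1$ coordinate bisections carries the signal, at vanishing SNR. A partition computed from $G$ is right for at most one of them. Edge thresholding needs an SNR of order $\sqrt{\log n}$ [17, Theorem 2.1].

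Finally, let $H_0$ be an edge whose ends are called poles. The *diamond graph* $H_{k+1}$ joins two poles by two parallel branches, each made of two copies of $H_k$ in series. Diamond graphs are known to have isoperimetric dimension two [1].

**Proposition 4.8.** *For $H=H_k$, every small cut has $|\partial_0C|\ge\sqrt{|C|}$, and $\mathbb P(\Lambda\ge k/24)\to1$. Hence the threshold has order $\log n$, and Corollary 4.7(2) cannot be improved.*

Thus the planar exponent $3/4$ of [6, 13] does not extend to all graphs of isoperimetric dimension two.

#### 4.2.2 Grids with a Flat Interface

Fix $d\ge2$. Let $G$ be the grid $[2L]\times[L]^{d-1}$ and $\beta=\delta\,1\{x_1>L\}$, so that $\theta=2/L$. Number the layers of each piece $1,\dots,L$, starting at the interface. There is $z\in\mathcal Z$ that vanishes inside layers and has $|z_e|=1-i/L$ between layers $i$ and $i+1$. Taking the first layer as the cut in Proposition 3.1 shows that $\eta=1/L\to0$.

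We build $R$ in two parts. Deviations from a layer mean are routed electrically inside the layer. The row norms are $O(\sqrt L)$ for $d=2$, $O(\sqrt{\log L})$ for $d=3$ and $O(1)$ for $d\ge4$. The first bound is immediate, and the others are [10, Propositions 4 and 6].

The total of $\tilde g$ over the first $i$ layers is shared equally by the $L^{d-1}$ edges to the next layer. These rows have norm at most $(i/L^{d-1})^{1/2}$, so their ratio in (4) is at most $L^{(3-d)/2}$. Thus $\Gamma$ obeys the same three bounds as above.

For $d\ge4$, Theorem 4.3 and Proposition 4.6, applied to singletons, give the threshold $n^{-1/d}\sqrt{\log n}$ up to constants.

For $d=2$, an SNR of order $n^{-1/4}\sqrt{\log n}$ suffices. Conversely, the first layer or its complement has denominator $1$ in (3) and a numerator of variance $L-1$, so $\delta/\sigma=\omega(n^{-1/4})$ is necessary. In contrast, a planar piece with a corner cannot be recovered at any vanishing SNR [17, Corollary 5.6].

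#### 4.2.3 A Layered Graph

Let $H$ have $p^2$ layers of $p$ vertices, with consecutive layers completely joined. Add one edge $e_0$ from the first layer to the last. Join two copies of $H$ by a matching of $q=\lfloor p^2/\log p\rfloor$ edges, and let $\beta$ be $0$ on one copy and $\delta$ on the other. Then $n=2p^3$ and $\theta=2q/p^3$.

**Corollary 4.9.** *Here $\rho\to0$, and (1) requires $\delta/\sigma=\omega(n^{1/6}/\sqrt{\log n})$. The edge lasso is in fact sparsistent if and only if $\delta/\sigma=\omega(n^{-1/2})$.*

*Proof.* Let $C$ be a small cut. If $C$ contains at least half of some layer, there are two consecutive layers of which it contains at least half and at most half respectively. Otherwise each vertex of $C$ has at least $p/2$ neighbours in its piece outside $C$. Hence
$$|\partial_0C|\ge\min(p^2/4,\ p|C|/2).$$
Every cut satisfies $|C|\,\mathrm{out}(A\setminus C)/|A|\le\min(q,|C|,|A\setminus C|)$, so $\rho\le\max(4q/p^2,2/p)\to0$.

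Theorem 4.5 now gives $\Gamma\lesssim p^{-1/2}$, so $\theta\Gamma\sqrt{\log n}=o(n^{-1/2})$. Parts 1 and 3 of Theorem 4.3 give the equivalence.

Row $e_0$ of $D_0L_0^\dagger$ is the potential of a unit current between the ends of $e_0$. In $H-e_0$, spreading a unit flow evenly shows that the resistance between these ends is at most $2/p+1\le2$. So a fraction $f\ge1/3$ of the current avoids $e_0$. The layer means of the potential then form an arithmetic progression with step $f/p^2$, and the row has norm $\gtrsim p^{3/2}$. Substituting in (1) gives the remaining claim. □

## 5 Discussion

Once the pieces are large enough for an oracle, the SNR that the edge lasso needs is $\theta\Gamma$ up to a logarithm, on every graph. Under a fixed margin, the isoperimetric conditions of Corollary 4.7 remove the logarithmic gap on both sides of dimension two.

We do not have an explicit formula that is accurate to a constant on every graph. The ladder and the hypercube show that $\theta\Gamma$ times a fixed function of $n$ cannot be one. We also do not know whether the factor $\sqrt{\log(e/\eta)}$ in Theorem 4.3 is needed. As in [17], the tuning parameter in the positive results may depend on the signal.

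## 6 Supplementary Material

### 6.1 Proof of Lemma 4.2

*Part 1.* Let $(z,R)$ be feasible in (4), with value $\Gamma'$. The vector $z+Rg/t$ solves the equation in (F) for $\lambda=\sigma t$. Each of its coordinates leaves $[-1,1]$ with probability at most $\exp(-t^2/2\Gamma'^2)$. Take a union bound and let $\Gamma'\downarrow\Gamma$.

*Part 2.* We regress a valid certificate on the noise. The event $\mathcal S=\{\Lambda(g)\le t,\ \Lambda(-g)\le t\}$ is symmetric and has probability at least $1/2$. Write $\mathbb E'$ for expectation conditional on $\mathcal S$. Then $\mathbb E'\tilde g=0$.

Let $\Sigma=\mathbb E'\tilde g\tilde g^\top$. For a unit vector $a$ in the range of $\Pi$, the variable $Z=\langle a,\tilde g\rangle$ is standard normal. Its conditional density is therefore at most $\sqrt{2/\pi}$. A density bounded by $h$ has second moment at least $1/(12h^2)$, so $\mathbb E'Z^2\ge\pi/24$. It follows that $\Sigma\Sigma^\dagger=\Pi$ and $\|\Sigma^\dagger\|\le24/\pi$.

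On $\mathcal S$, let $z=z(g)$ be the solution of $D_0^\top z=\tilde g/t-\tilde b$ in $[-1,1]^{E_0}$ that has least Euclidean norm. Put
$$z^0=\mathbb E'z,\qquad R=t\,\mathbb E'[z\tilde g^\top]\,\Sigma^\dagger.$$
Then $z^0\in\mathcal Z$ and $D_0^\top R=\Pi$.

An edge that is nearly saturated on average has little correlation with the noise. The estimate is of the same kind as the level-one inequality [19]. Fix $e$, put $\eta_e=1-|z_e^0|$, and choose the sign in $U=1\pm z_e$ so that $\mathbb E'U=\eta_e$. Since $0\le U\le2$, we have $UZ\le MU+2(Z-M)_+$ for every $M\ge0$. Taking $M=\sqrt{2\log(1/\eta)}$ gives
$$\mathbb E'[UZ]\le M\eta_e+4\,\mathbb E(Z-M)_+\le M\eta_e+\frac{4\eta}{\sqrt{2\pi}}\le1.6\,(\eta_e+\eta)\sqrt{\log(e/\eta)}.$$
This holds for every $a$, so the right side bounds $\|\mathbb E'[U\tilde g]\|_2=\|\mathbb E'[z_e\tilde g]\|_2$.

Choose $z^*\in\mathcal Z$ with $\|z^*\|_\infty=1-\eta$, and put $z'=(z^0+z^*)/2$. Then $1-|z'_e|\ge(\eta_e+\eta)/2$. The pair $(z',R)$ is feasible in (4), and its value is at most
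$$2\cdot1.6\cdot\frac{24}{\pi}\,t\sqrt{\log(e/\eta)}\le25\,t\sqrt{\log(e/\eta)}.\qquad\square$$

### 6.2 Proof of Theorem 4.5

Fix a piece $A$ with $N\ge2$ vertices and incidence matrix $D_A$. Until the last step, $\kappa_j$ refers only to cuts of $A$, and sums over $e$ run over the edges inside $A$. Write $\|f\|_{TV}=\sum_ew_e|(D_Af)_e|$.

For an integer $1\le r\le N$, let $\mathcal P_r$ be the set of doubly stochastic $N\times N$ matrices with entries at most $1/r$. Let
$$B_r=\{x\in\mathbb R^A:\ \|x\|_1\le1,\ \|x\|_\infty\le1/r\}.$$
The support function of $B_r$ is $\|x\|_{(r)}$, the mean of the $r$ largest values of $|x_v|$.

The key step doubles the spread of a doubly stochastic matrix at a controlled cost on every edge. It refines the uniform multicommodity flow theorem of Leighton and Rao [12], which corresponds to keeping only the $\ell_1$ bound on the rows. Tracking sums of largest entries is an idea of Lovász and Simonovits [14], and sums over isoperimetric scales are used to bound resistances in [2].

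**Lemma 6.1.** *Let $1\le r\le N/2$ and*
$$a=\max\{|C|/w(\partial_0C):\ C\subset A,\ 1\le|C|\le\min(2r,N/2)\}.$$
*Put $r'=2r$ if $2r\le N/2$, and $r'=N$ otherwise. For each $P\in\mathcal P_r$ there are $P'\in\mathcal P_{r'}$ and a matrix $R$ such that*
$$D_A^\top R=P-P',\qquad R_e\in8aw_eB_r\ \text{ for all }e.$$

*Proof.* The matrices $P'+D_A^\top R$ of the permitted form make up a compact convex set. By separation, it suffices to find, for each $F\in\mathbb R^{A\times A}$, a matrix $P'\in\mathcal P_{r'}$ with
$$\langle P-P',F\rangle\le8a\sum_ew_e\|F_{e^+}-F_{e^-}\|_{(r)}.\tag{5}$$
Here $F_u$ is row $u$ of $F$. Integrating over level sets shows that
$$\|f\|_1\le a\|f\|_{TV}\quad\text{if }f\ge0\text{ and }|\operatorname{supp}f|\le\min(2r,N/2).\tag{6}$$

*Case $r'=2r\le N/2$.* Let $P'$ maximize $\langle P',F\rangle$ over $\mathcal P_{2r}$. Linear programming duality gives multipliers $\mu_u^0,\gamma_v$ for the row and column sums, with the following property. We have $P'_{uv}=1/(2r)$ where $F_{uv}-\mu^0_u-\gamma_v>0$, and $P'_{uv}=0$ where this quantity is negative.

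Put $\mu_u=\sum_vP'_{uv}(F_{uv}-\gamma_v)$. Then $\mu_u\ge\mu_u^0$. Moreover, $\mu_u$ is the maximum of $\langle x,F_u-\gamma\rangle$ over probability vectors $x$ with entries at most $1/(2r)$. These vectors lie in $B_r$, so
$$|\mu_u-\mu_{u'}|\le\|F_u-F_{u'}\|_{(r)}.\tag{7}$$

Let $X_{uv}=(F_{uv}-\mu_u-\gamma_v)_+$. If $X_{uv}>0$, then $P'_{uv}=1/(2r)$. So every row and every column of $X$ has at most $2r$ nonzero entries.

We have $\langle P',F\rangle=\sum_u\mu_u+\sum_v\gamma_v$, and $P$ is doubly stochastic. Therefore
$$\langle P-P',F\rangle=\sum_{u,v}P_{uv}(F_{uv}-\mu_u-\gamma_v)\le\frac1r\sum_{u,v}X_{uv}\le\frac ar\sum_ew_e\sum_v|X_{e^+v}-X_{e^-v}|.$$
The last step applies (6) to each column of $X$.

For a given $e$, at most $4r$ indices $v$ contribute to the inner sum. Each contributes at most $|F_{e^+v}-F_{e^-v}|+|\mu_{e^+}-\mu_{e^-}|$. By (7), the inner sum is at most $8r\|F_{e^+}-F_{e^-}\|_{(r)}$. This proves (5).

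*Case $2r>N/2$.* Now $P'=11^\top/N$. Let $f$ be column $v$ of $F$, with mean $\gamma_v$ and a median $\nu$. Applying (6) to the positive and negative parts of $f-\nu$ gives
$$\sum_u(f_u-\gamma_v)_+=\tfrac12\|f-\gamma_v\|_1\le\|f-\nu\|_1\le a\|f\|_{TV}.$$
Hence
$$\langle P-P',F\rangle=\sum_{u,v}P_{uv}(F_{uv}-\gamma_v)\le\frac ar\sum_ew_e\|F_{e^+}-F_{e^-}\|_1.$$
Since $N<4r$, we have $\|x\|_1\le4r\|x\|_{(r)}$, and (5) follows. □

*Proof of part 1.* Let $J=\lfloor\log_2(N/2)\rfloor$. Starting from $P_0=I$, apply Lemma 6.1 with $r=2^j$ for $j=0,\dots,J$, and call its constant $a_j$. We obtain $P_j\in\mathcal P_{2^j}$ for $j\le J$, the matrix $P_{J+1}=11^\top/N$, and matrices $R^j$ with
$$D_A^\top R^j=P_j-P_{j+1},\qquad R^j_e\in8a_jw_eB_{2^j}.\tag{8}$$
Put $\tau_j=2^{-j/2}a_j$. The definitions give
$$\tau_j\le\max_{i\le\min(j+1,J)}2^{(i+1-j)/2}\kappa_i,\qquad\text{and hence}\qquad\sum_j\tau_j^2\le8\sum_i\kappa_i^2.\tag{9}$$

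Let $R=\sum_jR^j$, so that $D_A^\top R=I-11^\top/N$. If $x\in B_{2^i}$ and $x'\in B_{2^j}$, then $|\langle x,x'\rangle|\le2^{-\max(i,j)}$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<5.83$,
$$\|R_e\|_2^2\le64w_e^2\sum_{i,j}\tau_i\tau_j2^{-|i-j|/2}\le64\cdot5.83\cdot8\,w_e^2\sum_i\kappa_i^2\le55^2w_e^2\sum_i\kappa_i^2.$$
Assemble these matrices over the pieces and substitute in (4). □

*Proof of part 2.* Write $\ell_j=\sqrt{\log(N/2^j)}$ for $0\le j\le J$, and $S_A=\sum_j\kappa_j\ell_j$. The $\ell_j$ decrease, are at least $\sqrt{\log2}$, and satisfy $\ell_j\le\ell_q\sqrt{1+q-j}$ for $j\le q$.

Put $h_j=8\sum_{l<j}a_l$. Summing (8) and transposing gives
$$\|f-P_j^\top f\|_1\le h_j\|f\|_{TV}\quad\text{for all }f.\tag{10}$$
Exchanging sums and using (9) gives
$$\sum_{j<J}h_{j+1}2^{-j/2}\ell_j\lesssim\sum_j\tau_j\ell_j\lesssim S_A.\tag{11}$$
Each coordinate of $P_jg$ has variance at most $2^{-j}$. By convexity,
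$$\mathbb E\exp\big(2^{j-2}\|P_jg\|_{(2^j)}^2\big)\le2^{-j}\sum_v\mathbb E\exp\big(2^{j-2}(P_jg)_v^2\big)\le\sqrt2\,N2^{-j}.$$
Jensen's inequality then yields
$$\mathbb E\|P_jg\|_{(2^j)}\lesssim2^{-j/2}\ell_j.\tag{12}$$

*Step 1: local packings.* For $0\le q\le J$ and $p\in2^{\mathbb Z}$, let $T=T(q,p)$ be the family of small cuts of $A$ with
$$2^q\le|C|<2^{q+1},\qquad p/2<w(\partial_0C)\le p.$$
Assume that $T$ is nonempty. Then $2^{q/2}\le p\kappa_q$.

In the Hamming metric, $T$ has diameter less than $2^{q+2}$. For $0\le i\le q+2$, let $M_i$ be the largest size of a subfamily $T'\subset T$ whose members are pairwise more than $2^{i-1}$ apart and all within $2^i$ of some $C_0\in T$.

Let $j=j(i)$ be the largest integer in $[0,\min(i,q)]$ with $ph_j\le2^{i-3}$. It exists because $h_0=0$. For distinct $C,C'\in T'$, the vector $f=1_C-1_{C'}$ satisfies $\|f\|_\infty\le1$, $\|f\|_{TV}\le2p$ and $\|f\|_2^2>2^{i-1}$. By (10),
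$$\langle f,P_j^\top f\rangle\ge\|f\|_2^2-2ph_j\ge\tfrac12\|f\|_2^2.$$
Thus $\|P_j^\top f\|_2\gtrsim2^{i/2}$.

Also $1_C-1_{C_0}\in2^iB_{2^j}$ for $C\in T'$. Sudakov's inequality and (12) therefore give
$$2^{i/2}\sqrt{\log M_i}\lesssim\mathbb E\max_{C\in T'}\langle P_jg,1_C-1_{C_0}\rangle\le2^i\,\mathbb E\|P_jg\|_{(2^j)}\lesssim2^{i-j/2}\ell_j.\tag{13}$$

*Step 2: chaining.* Maximal packings are coverings. So $T$ is covered by $\prod_{i'\ge i}M_{i'}$ Hamming balls of radius $2^{i-1}$ centred in $T$. Dudley's inequality, subadditivity of the square root and (13) give
$$\mathbb E\max_{C\in T}g(C)\lesssim\sum_i2^{i/2}\sqrt{\log M_i}\lesssim\sum_{i=0}^{q+2}2^{i-j(i)/2}\ell_{j(i)}.$$
The terms with $j(i)=\min(i,q)$ contribute
$$\lesssim\sum_{j\le q}2^{j/2}\ell_j\lesssim2^{q/2}\ell_q\le p\kappa_q\ell_q.$$
For every other term, maximality of $j=j(i)$ gives $2^i<8ph_{j+1}$. The values $2^i$ that share a given $j$ thus sum to at most $16ph_{j+1}$. By (11), these terms contribute $\lesssim pS_A$.

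Since $\tilde g=\mathbb E[g\mid\tilde g]$, Jensen's inequality now gives $\mathbb E\max_{C\in T}\tilde g(C)\lesssim pS_A$.

*Step 3: all cuts of one piece.* Put $Y_T=(2/p)\max_{C\in T}\tilde g(C)$. We have shown that $\mathbb EY_T\le K_1S_A$ for a universal $K_1$. For $C\in T$,
$$\tilde g(C)/w(\partial_0C)\le(Y_T)_+\le K_1S_A+|Y_T-\mathbb EY_T|.$$
The standard deviation of $Y_T$ is at most its Lipschitz constant, which is at most $2^{(q+3)/2}/p$. Summing over dyadic $p\ge2^{q/2}/\kappa_q$ and then over $q$ gives
$$\sum_T\mathbb E|Y_T-\mathbb EY_T|\lesssim\sum_q\kappa_q\lesssim S_A.$$
The same holds for $-g$. Hence the maximum $\Lambda_A$ of $|\tilde g(C)|/w(\partial_0C)$ over the small cuts of $A$ satisfies $\mathbb E\Lambda_A\le KS_A\le KS$.

*Step 4: all pieces.* Since $z\in\mathcal Z$, we have $|\partial_0C|+\tilde b(C)\ge w(\partial_0C)$ for every cut. Also $\tilde g(A\setminus C)=-\tilde g(C)$. Therefore $\Lambda\le\max_A\Lambda_A$.

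A small cut of $A$ has at most $|A|/2$ vertices, so $\Lambda_A$ has Lipschitz constant at most $S/\sqrt{\log(2n/|A|)}$. For $u\ge2$, concentration gives
$$\mathbb P(\Lambda>(K+u)S)\le\sum_A\Big(\frac{|A|}{2n}\Big)^{u^2/2}\le2^{-u^2/2}.\qquad\square$$

### 6.3 Proof of Proposition 4.8

The graph $H_k$ has $4^k$ edges and $N_k=\frac23(4^k-1)$ vertices other than its poles. The poles are joined by $2^k$ edge-disjoint paths.

We first show by induction that a set $C$ containing neither pole has $|C|\le|\partial_0C|^2$. This is trivial in $H_0$. In $H_{k+1}$, if $C$ contains the midpoint of a branch, then $|\partial_0C|\ge2^{k+1}$ and $|C|\le N_{k+1}\le4^{k+1}$. Otherwise, add the inequalities for the four copies of $H_k$.

If a small cut contains both poles, apply this to its complement. If it contains exactly one pole, then $|\partial_0C|^2\ge4^k\ge|C|$. This proves the isoperimetric claim.

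Now fix a pole $x$. Let $W_k$ be the maximum of $g(C\setminus\{x\})$ over sets $C$ in $H_k$ that contain $x$, omit the other pole, and have $|\partial_0C|=2^k$. Then $W_0=0$.

Consider one branch of $H_{k+1}$, with midpoint $u$. Let $W',W''$ be these maxima in its first and second copies of $H_k$, and let $Y',Y''$ be the sums of $g$ over their non-pole vertices. The branch may be cut in either copy, so it contributes $\max(W',\,Y'+g_u+W'')$. Put
$$U=Y'+g_u+W''-W',$$
which has mean zero. The branch's contribution has mean $\mathbb EW_k+\frac12\mathbb E|U|$. There are two branches, so
$$\mathbb EW_{k+1}\ge2\,\mathbb EW_k+\mathbb E|U|.$$

Let $Y=Y'+g_u+Y''$ and $\nu=N_k+1\ge\frac234^k$. The pairs $(W',Y')$ and $(W'',Y'')$ are independent and identically distributed, so $\mathbb E[UY]=\nu$. The partial derivatives of $U$ lie in $\{0,1\}$ almost everywhere, so $\mathbb EU^2\le2\nu$. Also $\mathbb EY^4\le12\nu^2$. Applying Cauchy–Schwarz twice,
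$$\nu^2\le\mathbb E|U|\cdot\mathbb E[|U|Y^2]\le\mathbb E|U|\sqrt{24\nu^3}.$$
Thus $\mathbb E|U|\ge\sqrt{\nu/24}\ge2^k/6$. By induction, $\mathbb EW_k\ge k2^k/12$.

Let $A$ be one of the two pieces. Since $\tilde b=0$, equation (3) gives
$$\Lambda\ge2^{-k}\big(W_k-|g_x|-|g(A)|\big).$$
Both $W_k$ and $g(A)$ have variance $O(4^k)$. By Chebyshev's inequality, $\Lambda\ge k/24$ with probability tending to one.

Finally, $k\asymp\log n$ and $\bar d\asymp1$. Lemma 4.1(2) and Corollary 4.7(2) show that the threshold has order $\log n$. □
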